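\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf A SHORT CONVERGENCE PROOF FOR THE PIECEWISE CONVEXIFICATION
OF MULTI-OBJECTIVE PROGRAMS WITH BOX CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper gives a short proof of the convergence theorem of Zhu, Tang and Yang
for the piecewise convexification of a non-convex multi-objective problem on a
box. Their theorem places the $\eps$-(weakly) efficient set between two solution
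sets of the convexified problem, with tolerances $\eps-\eta$ and $\eps+\eta$. We
observe that on a fine subdivision every point of every sub-box is
$\eps$-efficient for its relaxed sub-problem. The convexified problem therefore
has exactly the same $\eps$-(weakly) efficient set as the original one, so the
theorem holds even with $\eta=0$. The results on exact solutions of the
sub-problems and on the algorithm follow by taking one point in each sub-box.
For the algorithm, this improves the guarantee from $\eps$ to $\eps/4$.

\medskip
\noindent{\bf Keywords:} multi-objective optimization, piecewise
convexification, $\alpha$BB method, approximate efficiency

\noindent{\bf Mathematics Subject Classification:} 90C26, 90C29

\section{Introduction}

A non-convex multi-objective optimization problem may have locally efficient
points that are far from globally efficient. Methods with a global guarantee
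therefore usually divide the feasible set into small pieces and bound the
objectives on each piece.

Two kinds of bounds are relevant here. Lipschitz bounds underlie the covering
methods of Evtushenko, Potapov and Posypkin \cite{EP86,EP13} and the branch and
bound method of Wu and Yang \cite{WY}. Convex underestimators of $\alpha$BB type
\cite{AMF} are used by Niebling and Eichfelder \cite{NE}; see \cite{EKMS} for a
general framework. Zhu, Tang and Yang \cite{ZTY} collect the $\eps$-efficient
points of the $\alpha$BB sub-problems after $t$ rounds of bisection, and compare
them under the original objectives. This produces a set $\cX_{ap}^{\eps}(t)$.
Their main result \cite[Theorems 3.9 and 3.11, Remark 3.12, Section 6]{ZTY}
relates it to the true $\eps$-efficient set $\cX^{\eps}$: for $0<\eta<\eps$ and
all large $t$,
\begin{equation}\label{eq:squeeze}
\cX_{ap}^{\eps-\eta}(t)\subseteq\cX^{\eps}\subseteq\cX_{ap}^{\eps+\eta}(t),
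\end{equation}
and likewise for weak efficiency. They also show that
$\cX_{ap}^{0}(t)\subseteq\cX^{\eps}$ for large $t$, and that an associated
algorithm returns $\eps$-efficient points. Each inclusion is proved separately,
by cases. The inclusions in $\cX^\eps$ rest on the domination property of the
sub-problems: every inefficient point is dominated by an efficient one. A
companion paper \cite{ZTY2} treats a single objective in a similar way, and
removes $\eta$ from the right-hand inclusion by doubling the tolerance in the
relaxed sub-problems.

The purpose of this paper is to replace these arguments by one observation. On a
small box the relaxed objectives vary by less than $\eps$, so no point of the
box can improve on another by $\eps$. The sub-problems then discard nothing, and
\begin{equation}\label{eq:identity}
\cX_{ap}^{\eps}(t)=\cX^{\eps}\qquad\text{for all large }t.
\end{equation}
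Thus \eqref{eq:squeeze} reduces to the fact that $\cX^\eps$ grows with $\eps$.
Neither the domination property nor convexity is needed. The tools are not new.
Estimates of the variation on small boxes occur in \cite[Lemma 2.3]{NE} and, for
the algorithm only, in \cite[Lemma 4.1]{ZTY}. Representing each box by one point
is the basic idea of covering methods. Our contribution is the identity
\eqref{eq:identity}, which we have not found in the literature, and the
resulting proof. No result of the cited papers is assumed.

Section 2 fixes the notation. Section 3 proves \eqref{eq:identity} and deduces
the inclusions of \cite{ZTY}; its last subsection, which is not used elsewhere,
recovers the explicit number of divisions that appears in the proofs there.
Section 4 treats the algorithm, and Section 5 concludes.

\section{Preliminaries}

Write $[p]=\{1,\dots,p\}$ and $e=(1,\dots,1)\in\mathbb{R}^p$. For
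$u,v\in\mathbb{R}^p$, the relations $u\leqq v$ and $u\prec v$ mean $u_j\le v_j$
and $u_j<v_j$, respectively, for every $j$, and $u\preceq v$ means $u\leqq v$
and $u\ne v$.

\subsection{Basic Definitions and a Covering Lemma}

Let $X=[a,b]\subset\mathbb{R}^m$ be a box with $a\prec b$, and let
$f=(f_1,\dots,f_p):\mathbb{R}^m\to\mathbb{R}^p$ be twice continuously
differentiable. The problem is
\[
({\rm MOP})\qquad \min\ f(x)\quad{\rm s.t.}\quad x\in X.
\]
To treat efficiency and weak efficiency together, we fix $\lhd$ to be either
$\preceq$ or $\prec$. In both cases $u\lhd v$ implies $u\leqq v$ and
$\sum_j u_j<\sum_j v_j$, and $u'\leqq u\lhd v\leqq v'$ implies $u'\lhd v'$.

\begin{definition}
For a set $A$, a map $g:A\to\mathbb{R}^p$ and $\delta\ge0$, let
\[
M^{\delta}(g,A)=\{x\in A:\ \nexists\,y\in A\ \text{ with }\
g(y)+\delta e\lhd g(x)\}.
\]
Put $\cX^{\delta}=M^{\delta}(f,X)$.
\end{definition}

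Thus $\cX^\delta$ is the $\delta$-efficient set $\cX_E^\delta$ of (MOP) if $\lhd$
is $\preceq$, and the $\delta$-weakly efficient set $\cX_{wE}^\delta$ if $\lhd$
is $\prec$. The sets $M^\delta(g,A)$ grow with $\delta$. The following principle
is standard in covering methods.

\begin{lemma}\label{lem:cover}
Let $A\subseteq X$ and $\gamma,\delta\ge0$. Suppose that for every $y\in X$
there is $z\in A$ with $f(z)\leqq f(y)+\gamma e$. Then
$M^{\delta}(f,A)\subseteq\cX^{\delta+\gamma}$.
\end{lemma}
\begin{proof}
If $f(y)+(\delta+\gamma)e\lhd f(x)$ for some $y\in X$, then the corresponding
$z\in A$ satisfies $f(z)+\delta e\lhd f(x)$, so $x\notin M^\delta(f,A)$.
\end{proof}

\subsection{The $\alpha$BB Relaxation}

A sub-box $Y=[a^Y,b^Y]$ of $X$ has width $\omega(Y)=\|b^Y-a^Y\|_2$. The
$\alpha$BB relaxation \cite{AMF} of $f$ on $Y$ is the map $f^Y$ with components
\[
f_j^Y(x)=f_j(x)+\frac{\alpha_j^Y}{2}\sum_{i=1}^m(a_i^Y-x_i)(b_i^Y-x_i),
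\]
where $\alpha_j^Y=\max\{0,-\min_{x\in Y}\lambda_{\min}(\nabla^2f_j(x))\}$. We
have $0\le\alpha_j^Y\le\alpha:=\max_k\alpha_k^X$, and for $x\in Y$ the $i$th
summand lies in $[-(b_i^Y-a_i^Y)^2/4,\,0]$. Hence
\begin{equation}\label{eq:gap}
0\leqq f(x)-f^Y(x)\leqq\frac{\alpha}{8}\,\omega(Y)^2e,\qquad x\in Y.
\end{equation}

\subsection{Interval Division}

Let $\bY^0=\{X\}$, and obtain $\bY^{t+1}$ by bisecting the first longest edge of
every box in $\bY^t$. Each $\bY^t$ covers $X$. A longest edge of $Y$ has length
$\ell\ge\omega(Y)/\sqrt m$, and halving it lowers $\omega(Y)^2$ by $3\ell^2/4$.
So, as in \cite{EGS},
\begin{equation}\label{eq:mesh}
|T(t)|:=\max_{Y\in\bY^t}\omega(Y)^2
\le\Big(1-\frac{3}{4m}\Big)^t\omega(X)^2\longrightarrow0\qquad(t\to\infty).
\end{equation}

\section{Piecewise Convexification of (MOP)}

We first recall the solution sets of \cite{ZTY}, and then study the exact and
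the approximate sets in turn.

\subsection{The Relaxed Problem and Its Solution Sets}

The piecewise convexification problem consists of the sub-problems
$\min_{x\in Y}f^Y(x)$, $Y\in\bY^t$. For $\delta\ge0$, their $\delta$-solutions
are collected and then compared under $f$:
\begin{equation}\label{eq:def}
S^{\delta}(t)=\bigcup_{Y\in\bY^t}M^{\delta}(f^Y,Y),\qquad
\cX_{ap}^{\delta}(t)=M^{\delta}\big(f,S^{\delta}(t)\big).
\end{equation}
In \cite{ZTY} the latter set is written $\cX_{E_{ap}}^{\delta}(t)$ or
$\cX_{wE_{ap}}^{\delta}(t)$, according to the choice of $\lhd$, and the
superscript is dropped when $\delta=0$.

We need only one estimate.

\begin{lemma}\label{lem:flat}
For every $\eps>0$ there is $t_\eps\in\mathbb{N}_0$ such that, for all
$t>t_\eps$, $Y\in\bY^t$ and $x,y\in Y$,
\[
f(x)\prec f(y)+\eps e\qquad\text{and}\qquad f^Y(x)\prec f^Y(y)+\eps e.
\]
\end{lemma}
\begin{proof}
The map $f$ is uniformly continuous on $X$. By \eqref{eq:mesh}, for all large
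$t$ each $f_j$ varies by less than $\eps/2$ on each $Y\in\bY^t$. By
\eqref{eq:gap}, the same is true of $f_j-f_j^Y$. Hence $f_j$ and $f_j^Y$ both
vary by less than $\eps$ on $Y$.
\end{proof}

\subsection{Convergence of the Solution Set}

\begin{theorem}\label{thm:exact}
For every $\eps>0$ and $t>t_\eps$, we have
$\cX_{ap}^{0}(t)\subseteq\cX^{\eps}$.
\end{theorem}
\begin{proof}
Each $Y\in\bY^t$ contains a point $z\in S^0(t)$, for instance a minimizer of
$\sum_jf_j^Y$ on $Y$. By Lemma \ref{lem:flat}, $f(z)\leqq f(y)+\eps e$ for all
$y\in Y$. Apply Lemma \ref{lem:cover} with $A=S^0(t)$, $\gamma=\eps$ and
$\delta=0$.
\end{proof}

\subsection{Convergence of the Approximate Solution Set}

For a positive tolerance, the limit is reached after finitely many divisions.

\begin{theorem}\label{thm:main}
For every $\eps>0$ and $t>t_\eps$, we have $\cX_{ap}^{\eps}(t)=\cX^{\eps}$.
\end{theorem}
\begin{proof}
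By Lemma \ref{lem:flat}, no two points $x,y$ of a box $Y\in\bY^t$ satisfy
$f^Y(y)+\eps e\lhd f^Y(x)$. Thus $M^\eps(f^Y,Y)=Y$, so $S^\eps(t)=X$ and
$\cX_{ap}^\eps(t)=M^\eps(f,X)=\cX^\eps$.
\end{proof}

This proves the main result \eqref{eq:squeeze}: for
$t>\max\{t_{\eps-\eta},t_{\eps+\eta}\}$ it reads
$\cX^{\eps-\eta}\subseteq\cX^\eps\subseteq\cX^{\eps+\eta}$. The other inclusions
of \cite[Section 3]{ZTY} follow in the same way.

\begin{corollary}\label{cor:all}
Let $0\le\delta<\eps$. For all large $t$,
\begin{equation}\label{eq:all}
\cX_{ap}^{\delta}(t)\subseteq\cX^{\eps},\qquad
\cX^{\delta}\subseteq\cX_{ap}^{\eps}(t),\qquad
\cX_{ap}^{\delta}(t)\subseteq\cX_{ap}^{\eps}(t).
\end{equation}
\end{corollary}
\begin{proof}
For large $t$ all three right-hand sides equal $\cX^\eps$, which contains
$\cX^\delta$. It contains $\cX_{ap}^\delta(t)$ by Theorem \ref{thm:exact} if
$\delta=0$, and because $\cX_{ap}^\delta(t)=\cX^\delta$ if $\delta>0$.
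\end{proof}

\begin{remark}
(i) In the numbering of \cite{ZTY}, the first inclusion in \eqref{eq:all} gives
Theorems 3.3, 3.4 and 3.11. The second gives Theorems 3.7 and 3.9 and Remarks
3.8 and 3.10. The third gives Propositions 3.5 and 3.6.

(ii) Smoothness served only to define $f^Y$. The proofs apply to any continuous
$f$ and any continuous maps $f^Y$ such that
$\max_{Y\in\bY^t}\max_{x\in Y}\|f(x)-f^Y(x)\|\to0$.
\end{remark}

\subsection{The Number of Divisions}

The convergence statements of \cite[Section 3]{ZTY} are now proved. They assert
only that a threshold for $t$ exists, but their proofs supply the explicit
condition $\alpha|T(t)|/8<\eps-\delta$. This condition can hold before the
identity of Theorem \ref{thm:main} does.

\begin{example}
Take $X=[-\pi,\pi]$, $f_1=f_2=1-\cos x$, $\eps=5$ and $t=0$. Then $\alpha=1$,
$\alpha|T(0)|/8=\pi^2/2<\eps$ and $\cX^\eps=X$. However,
$f_j^X(0)+\eps=5-\pi^2/2<2=f_j^X(\pi)$, so $\pi\notin\cX_{ap}^\eps(0)$.
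\end{example}

For completeness we recover the explicit condition too. Only here is the
domination property used. The argument condenses that of \cite{ZTY}, and
includes the usual proof of that property (cf.\ \cite{Eh}).

\begin{proposition}
If $0\le\delta<\eps$ and $\alpha|T(t)|/8\le\eps-\delta$, then \eqref{eq:all}
holds.
\end{proposition}
\begin{proof}
By \eqref{eq:gap}, $f^Y\leqq f\leqq f^Y+(\eps-\delta)e$ on each $Y\in\bY^t$.
Given $y\in Y$, let $z$ minimize $\sum_jf_j^Y$ on the non-empty compact set
$\{w\in Y:f^Y(w)\leqq f^Y(y)\}$. A point $w\in Y$ with $f^Y(w)\lhd f^Y(z)$ would
lie in this set and have a smaller sum, so $z\in S^0(t)\subseteq S^\delta(t)$.
Also $f(z)\leqq f(y)+(\eps-\delta)e$, and Lemma \ref{lem:cover} gives the first
inclusion.

For $x,y\in Y$, the relation $f^Y(y)+\eps e\lhd f^Y(x)$ implies
$f(y)+\delta e\lhd f(x)$. Hence $\cX^\delta\subseteq S^\eps(t)$. Moreover
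$\cX_{ap}^\delta(t)\subseteq S^\delta(t)\subseteq S^\eps(t)$. Thus $\cX^\delta$
and $\cX_{ap}^\delta(t)$ both lie in $\cX^\eps\cap S^\eps(t)$, which is
contained in $\cX_{ap}^\eps(t)$ by \eqref{eq:def}.
\end{proof}

\section{Algorithm and Convergence}

In this section $\lhd$ is $\preceq$. Algorithm 1 of \cite{ZTY} takes $\eps>0$
and a weight vector $\lambda\succ0$, sets $\tilde\alpha=\alpha+0.01$, and runs
as follows.

\begin{enumerate}
\item Choose $t_0$ with $\tilde\alpha|T(t_0)|\le\eps$. Set
$\mathcal{L}=\bY^{t_0}$ and $\mathcal{A}=\emptyset$.
\item While $\mathcal{L}\ne\emptyset$, remove a box $Y$ from $\mathcal{L}$. For
each $j\in[p]$ choose $L_j^Y>0$ with
$L_j^Y\ge\sqrt m\,|\partial f_j(x)/\partial x_i|$ for all $x\in Y$ and
$i\in[m]$.\footnote{The range of $i$ is misprinted as $[p]$ in Algorithm 1 of
\cite{ZTY}; Lemma 4.1 there has $[m]$.} If
\begin{equation}\label{eq:test}
\omega(Y)\le-\frac{4L_j^Y}{\tilde\alpha}
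+\sqrt{\frac{2\eps}{\tilde\alpha}+\frac{16(L_j^Y)^2}{\tilde\alpha^2}}
\qquad\text{for all }j\in[p],
\end{equation}
accept $Y$ and add to $\mathcal{A}$ a minimizer $z^Y$ of $\sum_j\lambda_jf_j^Y$
on $Y$. Otherwise bisect a longest edge of $Y$ and put both halves in
$\mathcal{L}$.
\item Return $\widetilde{\cX}_{E_{ap}}=M^0(f,\mathcal{A})$.
\end{enumerate}

If the chosen constants $L_j^Y$ stay bounded, the right-hand side of
\eqref{eq:test} is bounded away from zero, and the loop ends by \eqref{eq:mesh}.
Theorem 4.2 of \cite{ZTY} states that the output lies in $\cX_E^\eps$. Lemma
\ref{lem:cover} gives more.

\begin{theorem}
The output satisfies
$\widetilde{\cX}_{E_{ap}}\subseteq\cX_E^{\eps/4}\subseteq\cX_E^{\eps}$. This
remains true if each $z^Y$ is replaced by an arbitrary point of $Y$.
\end{theorem}
\begin{proof}
Let $Y$ be accepted. Adding $4L_j^Y/\tilde\alpha$ to both sides of
\eqref{eq:test} and squaring gives
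$\omega(Y)^2+8L_j^Y\omega(Y)/\tilde\alpha\le2\eps/\tilde\alpha$, so
$L_j^Y\omega(Y)\le\eps/4$. Since $\|\nabla f_j\|_2\le L_j^Y$ on $Y$, the mean
value theorem yields $f(z^Y)\leqq f(y)+\frac{\eps}{4}e$ for all $y\in Y$. The
accepted boxes cover $X$, so Lemma \ref{lem:cover} applies with
$A=\mathcal{A}$, $\gamma=\eps/4$ and $\delta=0$.
\end{proof}

\section{Conclusions}

The convergence of the piecewise convexification method follows from uniform
continuity. For efficiency and weak efficiency alike,
\[
\cX_{ap}^{0}(t)\subseteq\cX^{\eps}=\cX_{ap}^{\eps}(t)\qquad\text{for all }
t>t_\eps,
\]
and this contains the two-sided approximation of \cite{ZTY}. The boxes accepted
by the algorithm are so small that its guarantee holds, with $\eps/4$ in place
of $\eps$, without solving any convex sub-problem.

\end{document}
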